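\documentclass{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\def\bb{\boldsymbol{\beta}}
\def\hb{\widehat{\boldsymbol{\beta}}}
\def\bd{\boldsymbol{\delta}}
\def\E{{\rm E}}
\def\tr{{\rm tr}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\q{{\bf q}}
\def\oR{\overline{\bf R}}
\def\oM{\overline{\bf M}}
\def\oG{\overline{\bf G}}
\def\og{\overline{\bf g}}
\def\tA{\widetilde{\bf A}}
\def\tY{\widetilde{\bf Y}}
\def\tG{\widetilde{\bf G}}
\def\tg{\widetilde{\bf g}}
\def\tR{\widetilde{\mathcal{R}}}
\newcommand{\nr}[1]{|\!|\!| #1 |\!|\!|}

\begin{document}

\title{Short proofs of strong consistency and optimality for estimating equations with stochastic covariates}
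\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give an elementary proof of the theorem of Dumitrescu and Schiopu-Kratina on strongly consistent roots of martingale estimating equations. It needs fewer hypotheses and no fixed point theorem. We also obtain their optimality theorem by a projection argument, and correct its assertion about misspecified regressors.
\end{abstract}

\section{Motivation}

The generalized estimating equations (GEEs) of Liang and Zeger (1986) define an estimator implicitly, with a working matrix in place of the unknown correlation. One therefore has to show that the equations have roots converging to the true parameter, and to decide when the working matrix causes no loss of efficiency. For fixed regressors, strong consistency was proved by Xie and Yang (2003), and both questions were studied by Balan et al. (2010). Dumitrescu and Schiopu-Kratina (2017), cited below as DS, allowed stochastic regressors. Their main results are Theorem 5.3, on strong consistency, and Theorem 4.1, on optimality.

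The proof of Theorem 5.3 in DS combines a martingale strong law of Lin (1994) with the method of Xie and Yang (2003), which rests on a topological lemma of Chen et al. (1999). A more direct proof of a version of the theorem appears in Dumitrescu and Schiopu-Kratina (2020, Theorem 4.3). It uses Lin's strong law, a mean value estimate on small spheres and Brouwer's fixed point theorem. In related problems Brouwer's theorem can be replaced by the contraction principle (Yuan and Jennrich, 1998; Jacod and S{\o}rensen, 2017). That argument requires control of the whole derivative, whereas DS control only its symmetric part (see Remark \ref{contraction}).

Theorem 4.1 in DS is proved through a determinant criterion of Heyde (1997), which is verified by successive eigenvalue comparisons of truncated sums of matrices.

\section{Our contribution}

Theorem \ref{cons} below gives the full conclusion of Theorem 5.3 in DS under weaker hypotheses. Earlier proofs look for a root inside each small ball about the true parameter $\bb_0$. We instead take a minimizer, over one fixed ball, of
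$$\|\q_n(\bb)\|+\kappa_n\|\bb-\bb_0\|,$$
where $\q_n(\bb)$ is the estimating function. The weight $\kappa_n$ grows faster than $\|\q_n(\bb_0)\|$, so the minimizer is consistent. It grows more slowly than the derivative of $\q_n$, so the minimizer is a root. No fixed point theorem, injectivity or mean value expansion is needed. The only limit theorem we use is the almost sure boundedness of a nonnegative supermartingale.

The penalty is borrowed from the variational principle of Ekeland (1974). Hiriart-Urruty (1983) proved that principle in finite dimensions by a direct minimization, and Ekeland (2011) applied it to the norm of a map in order to solve equations. What we add is the random weight, which makes one minimization give both conclusions of the theorem.

Theorem 4.1 in DS asserts the optimality of two sequences, one with the true regressors and one with perturbed regressors. Theorem \ref{opt} proves the first assertion in full. The second is false as stated (Example \ref{counter}), and we prove it under an additional condition which is necessary and sufficient. The four determinant limits that make up the proof in DS hold without this condition (Remark \ref{dets}). Our argument uses the classical description of information by projections (Godambe and Heyde, 1987; Heyde, 1997, Chapter 2), the covariance identity behind Proposition 3.6 of Balan et al. (2010), and a uniform integrability estimate like the one in DS. Optimality is also treated in Section 6 of Dumitrescu and Schiopu-Kratina (2020); our comments on it refer to the 2017 text only.

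Section \ref{consist} can be read independently of Section \ref{optim}.

\section{Model assumptions}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\nr{{\bf A}}=\sup_{\|\lambda\|=1}|\lambda^T{\bf A}\lambda|$, with $\lambda$ real. Inequalities between symmetric matrices refer to the nonnegative definite order. As in Balan et al. (2010), the parameter set $\cT\subset\mathbb{R}^p$ is open and the link $\mu$ has a positive derivative.

Let $(\cF_i)_{i\ge0}$ be a filtration on $(\Omega,\cF,P_{\bb})$. The response ${\bf y}_i$ is $\cF_i$-measurable and has $m_i\le m$ components. The $m_i\times p$ matrix ${\bf X}_i$, with rows ${\bf x}_{ij}^T$, is $\cF_{i-1}$-measurable. The model is
$$\E_{\bb}(y_{ij}|\cF_{i-1})=\mu({\bf x}_{ij}^T\bb),\qquad {\rm Var}_{\bb}(y_{ij}|\cF_{i-1})=\mu'({\bf x}_{ij}^T\bb).$$
These means form a vector $\mu_i(\bb)$, and these variances a diagonal matrix ${\bf A}_i(\bb)$. Until the end of Section \ref{optim} we suppress $\bb$, on which all constants may depend. Put
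$${\bf Y}_i={\bf A}_i^{1/2}{\bf X}_i,\qquad {\bf e}_i={\bf A}_i^{-1/2}({\bf y}_i-\mu_i),\qquad \oR_i=\E({\bf e}_i{\bf e}_i^T|\cF_{i-1}).$$
The correlation matrix $\oR_i$ has trace at most $m$. The nondegeneracy condition is

\medskip
$(H')$ \ $\oR_i\ge C{\bf I}$ a.s. for all $i$, with a constant $C>0$.
\medskip

The class $\cH_n$ consists of the functions
$$\q_n=\sum_{i=1}^n{\bf C}_i({\bf y}_i-\mu_i)=\sum_{i=1}^n{\bf G}_i{\bf e}_i,\qquad {\bf G}_i={\bf C}_i{\bf A}_i^{1/2},$$
with square integrable summands. Here the $p\times m_i$ matrix ${\bf C}_i$ is $\cF_{i-1}$-measurable, integrable and continuously differentiable in $\bb$, and its partial derivatives multiplied by ${\bf y}_i-\mu_i$ are integrable. We call the ${\bf G}_i$ the coefficients of $\q_n$. If $\q_n'$ has coefficients ${\bf G}_i'$, orthogonality of martingale differences gives
\begin{equation}
\E[\q_n(\q_n')^T]=\sum_{i=1}^n\E[{\bf G}_i\oR_i({\bf G}_i')^T].\label{cov}
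\end{equation}
Taking traces, we have under $(H')$
\begin{equation}
C\sum_{i=1}^n\E\|{\bf G}_i\|^2\le\E\|\q_n\|^2\le m\sum_{i=1}^n\E\|{\bf G}_i\|^2.\label{norm}
\end{equation}

The information of $\q_n$ is $\cE[\q_n]={\bf H}^T{\bf M}^{+}{\bf H}$, where ${\bf H}=-\E(\partial\q_n/\partial\bb^T)$, ${\bf M}={\rm Cov}(\q_n)$, and ${\bf M}^+$ is the inverse (the Moore--Penrose inverse if ${\bf M}$ is singular). Following Heyde (1997, Definition 5.1), a sequence $\q_n^*\in\cH_n$ is an {\em asymptotic quasi-score sequence} if, for every $\bb$, its information is eventually nonsingular and
$$\liminf_{n\to\infty}\lambda_{\min}\big(\cE[\q_n^*]^{1/2}\,\cE[\q_n]^{-1}\,\cE[\q_n^*]^{1/2}\big)\ge1$$
for all sequences $\q_n\in\cH_n$ with eventually nonsingular information. The inequality is the same as $\cE[\q_n^*]\ge(1-o(1))\cE[\q_n]$.

\section{Optimal Estimating Equations}
\label{optim}

Let $\cR_{i-1}^*$ be positive definite, $\cF_{i-1}$-measurable working matrices of order $m_i$. Let $\bd_i$ be random matrices with $\|\bd_i\|\le d$, for a constant $d$. When every ${\bf X}_j$ is replaced by ${\bf X}_j+\bd_j$, the matrices ${\bf A}_i$, ${\bf Y}_i$, $\cR_{i-1}^*$ become $\tA_i$, $\tY_i$, $\tR_{i-1}$. Define ${\bf S}_i=\tA_i^{-1/2}{\bf A}_i^{1/2}$ and
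$$\oG_i={\bf Y}_i^T\oR_i^{-1},\qquad {\bf G}_i^*={\bf Y}_i^T(\cR_{i-1}^*)^{-1},\qquad \tG_i=\tY_i^T\tR_{i-1}^{-1}.$$
The quasi-score, the GEE function and the perturbed GEE function are
$$\og_n=\sum_{i=1}^n\oG_i{\bf e}_i,\qquad {\bf g}_n^*=\sum_{i=1}^n{\bf G}_i^*{\bf e}_i,\qquad \tg_n=\sum_{i=1}^n\tG_i{\bf S}_i{\bf e}_i.$$
The last is the function ${\bf g}_n^*(\bb,\bd)$ in equation (6) of DS. As in that paper, all three are taken to be members of $\cH_n$. Let $\oM_n={\rm Cov}(\og_n)$.

\begin{theorem}
\label{opt}
Suppose that $(H')$ and the following conditions hold for every $\bb\in\cT$:

\smallskip
$(R)$ \ $\cR_{i-1}^*\ge K{\bf I}$ a.s. for all $i$, with a constant $K>0$;

$(A_1)$ \ $\|\cR_{i-1}^*-\oR_i\|\to0$ in probability;

$(A_2)$ \ $\|\tR_{i-1}^{-1}-(\cR_{i-1}^*)^{-1}\|\le2^{-i}$ and $\|\tY_i-{\bf Y}_i\|\le2^{-i}$ for all $i$;

$(A_3)$ \ $\{\|\tY_i\|^2\}_{i\ge1}$ is uniformly integrable;

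$(A_4)$ \ $c:=\inf_i\E\,\lambda_{\min}(\tY_i^T\tY_i)>0$.

\smallskip
\noindent Then $\{{\bf g}_n^*\}$ is an asymptotic quasi-score sequence. The same is true of $\{\tg_n\}$ if and only if, for every $\bb\in\cT$,

\smallskip
$(A_5)$ \ $\sum_{i=1}^n\E\|{\bf N}_n\tG_i{\bf S}_i-\tG_i\|^2=o(n)$ for some nonrandom $p\times p$ matrices ${\bf N}_n$.
\end{theorem}

DS also assume that $\lambda_{\min}(\sum_{i\le n}\E\,{\bf Y}_i^T{\bf Y}_i)\to\infty$ and that $\E(\tY_i^T\oR_i^{-1}\tY_i)$ and $\E(\tY_i^T\tR_{i-1}^{-1}\tY_i)$ are invertible. We do not use these assumptions.

\begin{corollary}
\label{cor}
Under the hypotheses of Theorem \ref{opt}, $\{\tg_n\}$ is an asymptotic quasi-score sequence if the $\|{\bf S}_i\|$ are bounded by a constant and $\|{\bf S}_i-{\bf I}\|\to0$ in probability. This always holds for the linear link. It also holds if $\|\bd_i\|\to0$ in probability and $\log\mu'$ is Lipschitz, as in log and logistic regression.
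\end{corollary}

{\bf Proof.} Since $\|\tG_i\|\le(1+K^{-1})\|\tY_i\|$, the variables $\|\tG_i({\bf S}_i-{\bf I})\|^2$ are uniformly integrable and tend to $0$ in probability. Hence $(A_5)$ holds with ${\bf N}_n={\bf I}$. For the linear link, ${\bf S}_i={\bf I}$. If $\log\mu'$ has Lipschitz constant $L$, the logarithms of the diagonal entries of ${\bf S}_i$ are at most $L\|\bb\|\|\bd_i\|/2$ in absolute value. $\Box$

\medskip
{\bf Proof of Theorem \ref{opt}.} By $(A_2)$ and $(A_3)$, $\{\|{\bf Y}_i\|^2\}$ is uniformly integrable. By $(A_2)$ and $(A_4)$, $(\E\|{\bf Y}_i\lambda\|^2)^{1/2}\ge c^{1/2}-2^{-i}$ for unit vectors $\lambda$. Since $\oM_n=\sum_{i\le n}\E({\bf Y}_i^T\oR_i^{-1}{\bf Y}_i)$ and $C{\bf I}\le\oR_i\le m{\bf I}$, there are constants $c_1,c_2>0$ with
\begin{equation}
c_1n{\bf I}\le\oM_n\le c_2n{\bf I}\quad\mbox{for large }n.\label{size}
\end{equation}

Let $\q_n\in\cH_n$. In $\partial\q_n/\partial\bb^T$, the terms containing derivatives of ${\bf C}_i$ have mean zero, and $\partial\mu_i/\partial\bb^T={\bf A}_i{\bf X}_i$. Thus, by \eqref{cov},
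$${\bf H}=\sum_{i=1}^n\E({\bf G}_i{\bf Y}_i)=\E(\q_n\og_n^T).$$
It follows that ${\bf H}^T{\bf M}^+\q_n$ is the least squares linear predictor of $\og_n$ from $\q_n$. Its covariance is $\cE[\q_n]$, so the prediction error has covariance $\oM_n-\cE[\q_n]\ge0$. In particular $\cE[\og_n]=\oM_n$ is the largest information in $\cH_n$, and $\{\q_n\}$ is an asymptotic quasi-score sequence exactly when $\cE[\q_n]\ge(1-o(1))\oM_n$ for every $\bb$. By \eqref{size}, this is equivalent to
\begin{equation}
\tr(\oM_n-\cE[\q_n])=\min_{\bf N}\E\|{\bf N}\q_n-\og_n\|^2=o(n),\label{crit}
\end{equation}
where ${\bf N}$ ranges over nonrandom $p\times p$ matrices.

The difference $(\cR_{i-1}^*)^{-1}-\oR_i^{-1}=(\cR_{i-1}^*)^{-1}(\oR_i-\cR_{i-1}^*)\oR_i^{-1}$ has norm at most $K^{-1}+C^{-1}$, and this norm tends to $0$ in probability by $(A_1)$. Uniform integrability of $\{\|{\bf Y}_i\|^2\}$ therefore gives
$$\E\|{\bf G}_i^*-\oG_i\|^2\to0.$$
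By \eqref{norm}, $\E\|{\bf g}_n^*-\og_n\|^2=o(n)$, which proves \eqref{crit} for ${\bf g}_n^*$.

Finally, $\|\tG_i-{\bf G}_i^*\|\le2^{-i}(\|\tY_i\|+K^{-1})$ by $(A_2)$, so $\E\|\tG_i-\oG_i\|^2\to0$ as well. Hence $(A_5)$ is equivalent to $\sum_{i\le n}\E\|{\bf N}_n\tG_i{\bf S}_i-\oG_i\|^2=o(n)$ for some ${\bf N}_n$. By \eqref{norm}, this is \eqref{crit} for $\tg_n$. $\Box$

\medskip
Condition $(A_5)$ does not follow from the hypotheses of DS.

\begin{example}
\label{counter}
{\rm Let $p=m=1$, ${\bf X}_i=1$ and $\cT=(-2,-1)$. Take a smooth link with $\mu(t)=-1/t$ for $t\le-1$, and independent exponential responses with mean $-1/\beta$. Their variance is $\beta^{-2}=\mu'(\beta)$. Let all working matrices equal $1$, and let $\delta_i$ be $0$ for odd $i$ and $1$ for even $i$. Then $\tY_i={\bf Y}_i=1/|\beta|$ for every $\beta$, so all hypotheses of Theorem 4.1 in DS hold. However,
$$\og_n=\sum_{i=1}^n(y_i+1/\beta),\qquad\tg_n=\sum_{i=1}^n(1+\delta_i)(y_i+1/\beta),$$
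and so
$$\frac{\cE[\tg_n]}{\cE[\og_n]}=\frac{[\sum_{i\le n}(1+\delta_i)]^2}{n\sum_{i\le n}(1+\delta_i)^2}\longrightarrow\frac9{10}.$$}
\end{example}

\begin{remark}
\label{dets}
{\rm In (7) and (8) of DS, four ratios of determinants are shown to tend to $1$. The perturbed matrices there are formed by substituting $\tY_i$ and $\tR_{i-1}$ in the unperturbed formulas. This leaves out ${\bf S}_i$, which accounts for Example \ref{counter}. The limits themselves follow from our proof without $(A_5)$. Indeed, each matrix in them has the form of the right side of \eqref{cov}, with coefficients chosen from $\oG_i$, ${\bf G}_i^*$, $\tG_i$ and $\tY_i^T\oR_i^{-1}$. These are bounded in $L^2$ and differ from $\oG_i$ by $o(1)$ in $L^2$. Each matrix is therefore $\oM_n+o(n)$, and by \eqref{size} its determinant is $(1+o(1))\det\oM_n$.}
\end{remark}

\section{Strong Consistency}
\label{consist}

All probabilities now refer to the true parameter $\bb_0\in\cT$, and an omitted argument means $\bb_0$. The regression structure plays no role in this section. Let $\q_n(\bb)=\sum_{i=1}^n{\bf u}_i(\bb)$ be random functions from $\cT$ to $\mathbb{R}^p$, continuously differentiable in $\bb$, such that $\{\q_n\}$ is a square integrable martingale with mean zero. Put
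$${\bf V}_n=\sum_{i=1}^n\E({\bf u}_i{\bf u}_i^T|\cF_{i-1}),\qquad\alpha_n=\lambda_{\max}({\bf V}_n),\qquad\cD_n(\bb)=-\frac{\partial\q_n(\bb)}{\partial\bb^T},$$
and let $B_r$ be the closed ball with centre $\bb_0$ and radius $r$.

The strong law below is classical. We prove it by a supermartingale argument of the kind used by Robbins and Siegmund (1971).

\begin{lemma}
\label{slln}
If $\alpha_n\to\infty$ a.s. and $\gamma>1/2$, then $\|\q_n\|=o(\alpha_n^\gamma)$ a.s.
\end{lemma}

{\bf Proof.} Choose $1<a<2\gamma$, and set $s_n=1+\tr\,{\bf V}_n$ and
$$Z_n=s_n^{-a}\|\q_n\|^2+\int_{s_n}^\infty t^{-a}\,dt.$$
The variable $s_n$ is $\cF_{n-1}$-measurable and $s_n\ge s_{n-1}$, so
$$\E(Z_n|\cF_{n-1})=s_n^{-a}\|\q_{n-1}\|^2+s_n^{-a}(s_n-s_{n-1})+\int_{s_n}^\infty t^{-a}\,dt\le Z_{n-1}.$$
A nonnegative supermartingale is a.s. bounded. Since $s_n\le1+p\alpha_n$, we obtain $\|\q_n\|^2=O(\alpha_n^a)$ a.s. $\Box$

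\medskip
We keep the labels that DS give to the conditions on the derivative.

\begin{theorem}
\label{cons}
Suppose that $\alpha_n\to\infty$ a.s. and that, for a constant $\delta>0$, a random variable $c_0>0$ and a random integer $n_1$, almost surely
\begin{eqnarray*}
(S)(ii)&&\lim_{r\to0}\limsup_{n\to\infty}\ \alpha_n^{-1/2-\delta}\sup_{\bb\in B_r}\nr{\cD_n(\bb)-\cD_n}=0,\\
(S)(iii)&&|\lambda^T\cD_n\lambda|\ge c_0\,\alpha_n^{1/2+\delta}\quad\mbox{whenever }\|\lambda\|=1,\ n\ge n_1.
\end{eqnarray*}
Then there are $\cT$-valued random variables $\hb_n$ and a random integer $n_0$ such that

(a) $P(\q_n(\hb_n)=0\mbox{ for all }n\ge n_0)=1$;

(b) $\hb_n\to\bb_0$ a.s.
\end{theorem}

{\bf Proof.} Fix a nonrandom $\rho>0$ with $B_\rho\subset\cT$, and put $\kappa_n=\alpha_n^{(1+\delta)/2}$. The continuous function
$$F_n(\bb)=\|\q_n(\bb)\|+\kappa_n\|\bb-\bb_0\|$$
has a nonempty compact set of minimizers in $B_\rho$. Let $\hb_n$ be the first of them in the lexicographic order. By Lemma \ref{slln}, almost surely
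$$\kappa_n\|\hb_n-\bb_0\|\le F_n(\hb_n)\le F_n(\bb_0)=\|\q_n\|=o(\kappa_n),$$
which gives (b).

By (b) and $(S)(ii)$, $\nr{\cD_n(\hb_n)-\cD_n}=o(\alpha_n^{1/2+\delta})$ a.s. Hence, almost surely for all large $n$, the point $\hb_n$ is interior to $B_\rho$ and, by $(S)(iii)$,
\begin{equation}
|\lambda^T\cD_n(\hb_n)\lambda|\ge\tfrac12c_0\,\alpha_n^{1/2+\delta}>\kappa_n\quad\mbox{whenever }\|\lambda\|=1.\label{slope}
\end{equation}
Suppose that $\q_n(\hb_n)\ne0$ for such an $n$, and take $\lambda=\q_n(\hb_n)/\|\q_n(\hb_n)\|$. Then
$$\frac{d}{dt}\|\q_n(\hb_n+t\lambda)\|\,\Big|_{t=0}=-\lambda^T\cD_n(\hb_n)\lambda,$$
while the second term of $F_n$ changes by at most $\kappa_n|t|$. By \eqref{slope}, a small $t$ of the appropriate sign gives $F_n(\hb_n+t\lambda)<F_n(\hb_n)$, a contradiction. This gives (a), with $n_0$ the first index from which all $\q_n(\hb_n)$ vanish.

Measurability is checked in the usual way (compare Jennrich, 1969, Lemma 2). The minimum of $F_n$ over a fixed compact set is measurable, being an infimum over a countable dense subset. The first coordinate $b$ of $\hb_n$ is then measurable, because $b\le t$ exactly when the minima over $B_\rho\cap\{\beta^{(1)}\le t\}$ and over $B_\rho$ agree. The same argument applied to $F_n(\bb)+|\beta^{(1)}-b|$ treats the second coordinate, and so on. Thus $\hb_n$, $\q_n(\hb_n)$ and $n_0$ are measurable. $\Box$

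\begin{remark}
{\rm Theorem 5.3 in DS has the same conclusion. In addition to $(S)(ii)$ and $(S)(iii)$, it assumes $\lambda_{\min}({\bf V}_n)\to\infty$, which implies $\alpha_n\to\infty$, and a condition $(S)(i)$, that $\lambda^T\cD_n(\bb)\lambda$ does not vanish near $\bb_0$. It is therefore contained in Theorem \ref{cons}. Theorem 5.7 in DS is an application obtained by checking these hypotheses, and we do not revisit that verification. As in the earlier proofs, the choice of root involves $\bb_0$, so the result is one of existence.}
\end{remark}

\begin{remark}
\label{contraction}
{\rm The usual contraction argument does not prove Theorem \ref{cons}. It would need a bound such as $\|{\bf A}\|\le2\nr{{\bf A}}$, which is quoted in DS but fails for real skew-symmetric matrices. For an example, let $p=2$ and $\bb_0=0$, let ${\bf J}$ be the rotation by a right angle, and let $\xi_i$ be independent standard normal vectors. Take a smooth $h$, equal to $0$ on $[-\infty,-2]$ and to $2$ on $[-1,\infty)$, and set
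$$\q_n(\bb)=\sum_{i=1}^n\xi_i-n\bb-n\,h(n^{-1}\log\|\bb\|)\,{\bf J}\bb.$$
Then ${\bf V}_n=\cD_n=n{\bf I}$ and $\nr{\cD_n(\bb)-\cD_n}\le\sup|h'|$, so the hypotheses of Theorem 5.3 in DS hold with $\delta=1/2$. Yet the map $\bb\mapsto\bb+\cD_n^{-1}\q_n(\bb)$ has derivative $-2{\bf J}$, of norm $2$, wherever $\|\bb\|>e^{-n}$.}
\end{remark}

\end{document}
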